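# A non-asymptotic reduction principle for functions of bounded mean oscillation of Gaussian data, with an application to wavelet estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\xi_1,\dots,\xi_n$ be jointly Gaussian standard normal variables with arbitrary correlations. Let $G_1,\dots,G_n$ have Hermite rank at least $m\ge2$ and bounded mean oscillation of order $m$, a condition met by all bounded measurable functions and all Lipschitz functions. We prove that every $L^u$ norm, $u\ge2$, of $\sum G_k(\xi_k)$ is at most a constant times the largest $L^u$ norm of the signed Hermite sums $\sum\pm c_kH_m(\xi_k)$, where $c_k$ is the oscillation of $G_k$. The constant depends on $m$ only, and the result extends to Gaussian arguments of any dimension. For $m=2$ and scalar arguments, the oscillation condition can be replaced by sub-exponential tails, which is also necessary. As an application, we expand the mean integrated squared error of wavelet thresholding for piecewise smooth regression functions. The errors have rank at least $m\ge2$, uniformly bounded mean oscillation and latent correlations $O(|k-l|^{-\alpha})$, $0<\alpha<1$. Neither stationarity nor $m\alpha<1$ is required.

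**Keywords** Hermite rank · Reduction principle · Gaussian chaos · Hanson–Wright inequality · Long-range dependence · Wavelet thresholding

## 1 Introduction

Suppose that a function $g$ on $[0,1]$ is to be estimated from
$$Y_k=g(k/n)+\varepsilon_k,\qquad k=1,\dots,n. \tag{1}$$
A nonlinear wavelet estimator keeps an empirical coefficient only when it is too large to be noise. Its calibration therefore depends on the tails of weighted sums of the errors. For Gaussian errors these tails are fixed by the variances, whatever the dependence; see Wang (1996), Johnstone and Silverman (1997) and Beran and Shumeyko (2012).

A standard non-Gaussian model is $\varepsilon_k=G(\xi_k)$ with $\{\xi_k\}$ Gaussian. The Hermite rank $m$ of $G$ is the lowest degree in its Hermite expansion. Suppose $\{\xi_k\}$ is stationary with correlations asymptotic to $Ck^{-\alpha}$, and $m\alpha<1$. The reduction principle of Taqqu (1975) then says that $\sum G(\xi_k)$ has the same limit law as its first Hermite term; see also Dobrushin and Major (1979). Li and Xiao (2007) used this principle to expand the mean integrated squared error (MISE) of wavelet estimators in (1). Their thresholds contain a power of $\ln n$ that is determined by $m$. They left the case $m\alpha\ge1$ aside.

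These thresholds raise a question that limit theorems do not answer. The rank is the *lowest* degree in the expansion of $G$. The tail of a polynomial is governed by its *highest* degree, and an indicator function has no highest degree. Does the rank nevertheless control the tails of $\sum G(\xi_k)$ for every sample size, at every probability level and under every covariance?

There are three kinds of partial answers.

- Moment bounds that use the rank were obtained by Taqqu (1977), Arcones (1994), Soulier (2001), Bardet and Surgailis (2013) and Nourdin and Nualart (2020). They concern moments of a fixed order, whereas tails depend on how the bound grows with the order. For recent maximal inequalities, see Milesis and Zheng (2026).
- The Hölder-type inequalities of Klein, Landau and Shucker (1982) and Chen, Dafnis and Paouris (2015) give exponential bounds without smoothness of $G$, but they do not improve with the rank.
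- Latała (2006) found the exact order of all moments of a Gaussian chaos. Adamczak and Wolff (2015) extended the upper bound to smooth functions. Their estimate involves the $m$-th derivative, so it excludes indicators, signs and quantizers.

This paper gives a positive answer for functions of bounded mean oscillation. If $G_k$ has rank at least $m\ge2$ and its oscillation seminorm (4) is at most $c_k$, then for every correlation matrix and every $u\ge2$,
$$\Big\|\sum_k G_k(\xi_k)\Big\|_u\le C_m\max_{\pm}\Big\|\sum_k\pm c_kH_m(\xi_k)\Big\|_u . \tag{2}$$
One may always take $c_k=\sup|G_k|$. The constant does not depend on $n$, on $u$ or on the correlations. Since $H_m$ itself belongs to the class, Hermite polynomials are its extremal members up to this constant.

For $m=2$ we go further, by a different argument. The comparison holds for a function of a scalar argument if and only if it has rank at least two and sub-exponential tails. This extends the Gaussian inequality of Hanson and Wright (1971) from sums of correlated squares to all such functions.

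Section 2 fixes the notation and defines the estimator. Section 3 states the results and Sect. 4 proves them. The letter $C$ denotes a finite positive constant that may vary between occurrences, and $C_m$ denotes one that depends on $m$ only.

## 2 Notations and estimators

We write $\|Y\|_u=(E|Y|^u)^{1/u}$, and $|\cdot|$ for the Euclidean norm of a vector or tensor. Let $\mathcal V$ be a Euclidean space, $Z$ a standard Gaussian vector in $\mathcal V$, and $\mathcal V^{\odot m}$ the space of symmetric tensors of order $m$. Put
$$\mathbf H_m(x)=(-1)^me^{|x|^2/2}D^me^{-|x|^2/2}\in\mathcal V^{\odot m}.$$
For $\mathcal V=\mathbb R$ this is the Hermite polynomial $H_m$. The functions $\langle a,\mathbf H_m(\cdot)\rangle$, $a\in\mathcal V^{\odot m}$, form the $m$-th chaos of $\mathcal V$. With $\pi$ denoting a polynomial, we have the standard relations
$$\begin{gathered}E\langle a,\mathbf H_m(Z)\rangle^2=m!\,|a|^2,\qquad E\mathbf H_m(Z+h)=h^{\otimes m},\\ \big|E[f(Z)\mathbf H_m(Z)]\big|^2\le m!\inf_{\deg\pi<m}\|f(Z)-\pi(Z)\|_2^2 .\end{gathered} \tag{3}$$

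A Borel function $G$ on $\mathcal V$ has *Hermite rank at least $m$* if $G(Z)$ is square integrable and orthogonal to all polynomials of degree less than $m$. It has *bounded mean oscillation of order $m$* if
$$[G]_m=\sup_{x\in\mathcal V,\ 0<s\le1}\ \inf_{\deg\pi<m}\big\|G(x+\sqrt s\,Z)-\pi(Z)\big\|_2<\infty. \tag{4}$$
This seminorm is nonincreasing in $m$ and ignores polynomials of degree less than $m$. It is at most $\sup|G|$. By the Gaussian Poincaré inequality and its iterates, it is also at most the Lipschitz constant of $G$, and at most $\sup|D^mG|$. It is finite for rounding and for $\ln|x|$ on $\mathbb R$. If $F$ lies in the $m$-th chaos, then $[F]_m=\|F(Z)\|_2$.

Let $X$ be standard Gaussian in $\mathbb R^N$, and let $\Pi_1,\dots,\Pi_n$ be the orthogonal projections onto arbitrary subspaces $\mathcal V_1,\dots,\mathcal V_n$. Every jointly Gaussian family of standard Gaussian vectors can be realized as $\Pi_1X,\dots,\Pi_nX$. In the *scalar case*, $\mathcal V_k$ is spanned by a unit vector $e_k$, and we write $\xi_k=\langle e_k,X\rangle$ and $R_{kl}=E\xi_k\xi_l$.

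The letter $d=(d_1,\dots,d_\ell)$ denotes a sequence of positive integers with sum $m$, and $\ell=\ell(d)$ is its length. For weights $w_k\ge0$ define
$$\mathcal N_d(w)=\sup\Big\{\sum_{k=1}^nw_k\prod_{i=1}^{\ell}\big|\Pi_k^{\otimes d_i}y_i\big| :\ y_i\in(\mathbb R^N)^{\odot d_i},\ |y_i|\le1\Big\}. \tag{5}$$

We now define the estimator. Let $\phi$ and $\psi$ be bounded, compactly supported orthonormal father and mother wavelets. Assume $\int y^k\psi=0$ for $0\le k<r$, where $r\ge1$, and put $\kappa=\int y^r\psi/r!$. For an integer $p\ge1$ let $p_i=2^ip$. The 1-periodizations $\phi_j$ of $p^{1/2}\phi(px-j)$ and $\psi_{ij}$ of $p_i^{1/2}\psi(p_ix-j)$ form an orthonormal basis of $L^2[0,1]$. The coefficients of $g$ are denoted by $b_j$ and $b_{ij}$. With $I_k=((k-1)/n,k/n]$, put
$$\hat b_j=\sum_kY_k\int_{I_k}\phi_j,\qquad \hat b_{ij}=\sum_kY_k\int_{I_k}\psi_{ij},$$
$$\hat g=\sum_{j=0}^{p-1}\hat b_j\phi_j+\sum_{i=0}^{q-1}\sum_{j=0}^{p_i-1}\hat b_{ij}\,1\{|\hat b_{ij}|>\delta_i\}\,\psi_{ij}. \tag{6}$$
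This is the estimator of Li and Xiao (2007), with periodized wavelets and with cell integrals in place of point values.

## 3 Main results

No assumption is made on the relative position of the subspaces $\mathcal V_k$ or on their dimensions.

**Theorem 3.1** *Let $m\ge2$. For each $k$, let $G_k$ be a function on $\mathcal V_k$ of Hermite rank at least $m$, with $[G_k]_m\le c_k<\infty$. Put $\sigma_k=\|G_k(\Pi_kX)\|_2$ and $S=\sum_kG_k(\Pi_kX)$. Then, for all $u\ge2$,*
$$\|S\|_u\le C_m\Big\{\sqrt u\,\mathcal N_{(m)}(\sigma)+\sum_{d:\,\ell(d)\ge2}u^{\ell(d)/2}\mathcal N_d(c)\Big\}. \tag{7}$$
*Moreover,*
$$\|S\|_u\le C_m\sup\Big\|\sum_kF_k(\Pi_kX)\Big\|_u, \tag{8}$$
*where the supremum is over all $F_k$ in the $m$-th chaos of $\mathcal V_k$ with $\|F_k(\Pi_kX)\|_2\le c_k$.*

Tail bounds follow from $P(|S|>e\|S\|_u)\le e^{-u}$.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, inequality (2) holds in the scalar case. If also $R_{kl}\ge0$ for all $k,l$, then all the signs in (2) may be taken positive, and*
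$$P(|S|>C_mt)\le C_m\,P\Big(\Big|\sum_kc_kH_m(\xi_k)\Big|>t\Big),\qquad t>0. \tag{9}$$

*Remark 3.1* The functions $F_k$ in (8) satisfy the assumptions on $G_k$. Hence (8) determines the largest possible value of $\|S\|_u$ up to a factor $C_m$, for every covariance and every $u\ge2$. The signs in (2) cannot be omitted in general: if $m$ is odd and $\xi_2=-\xi_1$, then $H_m(\xi_1)+H_m(\xi_2)=0$. For independent scalar variables and $m=2$, (7) is Bernstein's bound $C\{\sqrt u(\sum\sigma_k^2)^{1/2}+u\max c_k\}$.

*Remark 3.2* Let $G$ on $\mathbb R$ have rank at least $m\ge1$, and put $J(m)=E[G(Z)H_m(Z)]$. Applying (2) at order $m+1$ gives a finite-sample form of Taqqu's reduction principle:
$$\Big\|\sum_kG(\xi_k)-\frac{J(m)}{m!}\sum_kH_m(\xi_k)\Big\|_u\le C_m[G]_{m+1}\max_\pm\Big\|\sum_k\pm H_{m+1}(\xi_k)\Big\|_u .$$
The closest earlier result known to us is Theorem 1.2 of Adamczak and Wolff (2015). It yields (7) with both $\sigma_k$ and $c_k$ replaced by $\sup|D^mG_k|$. Theorem 3.1 needs no derivatives and no continuity.

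For rank two and scalar arguments, we can identify exactly the functions for which the comparison holds.

**Theorem 3.2** *In the scalar case, let each $G_k$ have Hermite rank at least two, and suppose $E\exp(|G_k(\xi_k)|/c_k)\le2$ with $c_k>0$. Let $T$ be the matrix $(\sqrt{c_kc_l}\,R_{kl})$ and $S=\sum_kG_k(\xi_k)$. Then, with an absolute constant $C$,*
$$P\big(|S|>C(\sqrt u\,\|T\|_{\rm HS}+u\|T\|_{\rm op})\big)\le2e^{-u},\qquad u>0, \tag{10}$$
$$\|S\|_u\le C\Big\|\sum_kc_k(\xi_k^2-1)\Big\|_u,\qquad u\ge2. \tag{11}$$
*Conversely, suppose that a function $G$ and a finite $K$ satisfy $\|\sum_kG(\xi_k)\|_u\le K\|\sum_k(\xi_k^2-1)\|_u$ for all $n$, all correlation matrices and all $u\ge2$. Then $G$ has rank at least two, and $E\exp(|G(\xi_1)|/c)\le2$ for some $c>0$.*

*Remark 3.3* For $c_k\equiv1$, the inequality of Chen, Dafnis and Paouris (2015) gives (10) with $n\|R\|_{\rm op}$ in place of $\|R\|_{\rm HS}^2$. For correlations asymptotic to $Ck^{-\alpha}$ with $\alpha<1/2$, these quantities are of order $n^{2-\alpha}$ and $n^{2-2\alpha}$ respectively. For $m\ge3$ we do not know whether (4) can be replaced by the necessary condition $\|G(Z)\|_u=O(u^{m/2})$.

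We return to model (1), under the following conditions, denoted by (SP).

1. The errors are $\varepsilon_k=G_k(\xi_k)$. The $\xi_k$ are jointly Gaussian standard normal variables with $|R_{kl}|\le C_0(1+|k-l|)^{-\alpha}$, $0<\alpha<1$. Each $G_k$ has rank at least $m\ge2$, and $[G_k]_m\le C_0$.
2. For some $\eta>0$, $n^{2\eta}\le p\le n^{1-2\eta}$ and $p_q\asymp n^{1-\eta}$. For a constant $K$, the thresholds are
$$\delta_i=K\Big\{\Big(\frac{\ln n}{n}\Big)^{1/2}+p_i^{-1/2}\Big(\frac{p_i}{n}\Big)^{m\alpha/2}(\ln n)^{m/2}\Big\},$$
and $p^{2r+1}\delta_0^2\to\infty$.

**Theorem 3.3** *Assume (SP), with $K$ larger than a constant depending on $m,\alpha,C_0$ and $\psi$. Suppose that finitely many break points divide $[0,1]$ into open intervals on each of which $g$ has a uniformly continuous $r$-th derivative. Put $\gamma=\min(m\alpha,1)$ and $V_n=\sum_j\operatorname{var}(\hat b_j)$. Then*
$$E\int(\hat g-g)^2=V_n+\frac{\kappa^2p^{-2r}}{1-2^{-2r}}\int (g^{(r)})^2+o\big((p/n)^\gamma+p^{-2r}\big). \tag{12}$$
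*If $m\alpha>1$ and the errors form a stationary sequence, then $nV_n/p\to\sum_{h\in\mathbb Z}E\varepsilon_0\varepsilon_h$.*

*Remark 3.4* When $m\alpha<1$, our squared thresholds contain $(\ln n)^m$, against $(\ln n)^{m+1}$ in Li and Xiao (2007). When $m\alpha>1$, they have the order $n^{-1}\ln n$ used for independent Gaussian noise, although the latent sequence may have long memory. The choice $p\asymp n^{\gamma/(2r+\gamma)}$ is admissible. Theorem 3.3 does not contain the theorems of Li and Xiao. Theirs are stated for all square integrable $G$ with $m\alpha<1$, including $m=1$, and also describe the integrated squared error itself.

## 4 Proofs

The proof of Theorem 3.1 dominates $S$ by an average of martingales. Their increments are chaoses of degree exactly $m$ with random coefficients, one for each dyadic smoothing scale. The representation is a relative of Calderón's reproducing formula and of the covariance identities of Houdré and Pérez-Abreu (1995). After decoupling, the scales accumulate in only one of Latała's norms, which we control by an entropy argument. The use of projected drifts in that argument follows Lehec's (2013) proof of the Brascamp–Lieb inequality.

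We first state three known results. For $A\in(\mathbb R^N)^{\odot m}$, let $|A|_d=\sup\langle A,y_1\otimes\dots\otimes y_\ell\rangle$, with $y_i$ as in (5).

**Lemma 4.1** (Latała, 2006; in this form, Adamczak and Wolff, 2015, Theorem 1.3) *For $u\ge2$,*
$$C_m^{-1}\sum_du^{\ell(d)/2}|A|_d\le\|\langle A,\mathbf H_m(X)\rangle\|_u\le C_m\sum_du^{\ell(d)/2}|A|_d .$$

The second result is a special case of the decoupling inequality for tangent sequences. It is essential that its constant does not depend on $u$.

**Lemma 4.2** (Hitczenko, 1994) *Let $(\mathcal F_j)$ be a filtration. Let $A_j$ be $\mathcal F_j$-measurable, and let $Z_j$ be $\mathcal F_{j+1}$-measurable and independent of $\mathcal F_j$. Let $(Z_j')$ be a copy of $(Z_j)$ independent of the filtration. There is an absolute constant $C$ such that, for all measurable real $f$, all $L$ and all $u\ge1$,*
$$\Big\|\sum_{j<L}f(A_j,Z_j)\Big\|_u\le C\Big\|\sum_{j<L}f(A_j,Z'_j)\Big\|_u .$$

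**Lemma 4.3** (Föllmer; see Lehec, 2013, Theorem 2 and Proposition 1)

*(i) Let $B$ be the coordinate Brownian motion in $\mathbb R^N$, and let $Q=P(\cdot\,|\,\mathcal A)$ with $P(\mathcal A)\ge e^{-u}$. There is an adapted process $v$ such that $B_t-\int_0^tv$ is a Brownian motion under $Q$ and $E_Q\int|v|^2\le2u$.*

*(ii) If $W$ is a Brownian motion on a filtered space and $\beta$ is adapted, the law of $W+\int_0^\cdot\beta$ has relative entropy at most $\frac12E\int|\beta|^2$ with respect to Wiener measure.*

We use (ii) together with the usual inequality for relative entropy,
$$E_\mu f\le \operatorname{Ent}(\mu\,|\,\mu')+\ln E_{\mu'}e^f. \tag{13}$$

The next lemma is a multilinear form of the little Grothendieck inequality, with the classical Gaussian proof.

**Lemma 4.4** *Let $\mathcal K_i$ be real Hilbert spaces and $y_i\in(\mathbb R^N)^{\odot d_i}\otimes\mathcal K_i$. Let the projections act on the first factor. Then*
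$$\sum_kw_k\prod_i|\Pi_k^{\otimes d_i}y_i|\le2^{\ell}\,\mathcal N_d(w)\prod_i|y_i| .$$

*Proof* Write $y_i$ as a finite sum $\sum_\nu y_{i\nu}\otimes f_{i\nu}$ with $(f_{i\nu})_\nu$ orthonormal. Put $\tilde y_i=\sum_\nu z_{i\nu}y_{i\nu}$, where all $z_{i\nu}$ are independent standard normal variables. A centered Gaussian vector $Y$ satisfies $E|Y|\ge\frac12(E|Y|^2)^{1/2}$. Hence $E|\Pi_k^{\otimes d_i}\tilde y_i|\ge\frac12|\Pi_k^{\otimes d_i}y_i|$, while $E|\tilde y_i|\le|y_i|$. Now take expectations in
$$\sum_kw_k\prod_i|\Pi_k^{\otimes d_i}\tilde y_i|\le\mathcal N_d(w)\prod_i|\tilde y_i|$$
and use independence. □

In the next two lemmas we assume the conditions of Theorem 3.1. Terms with $c_k=0$ vanish almost surely and are discarded. We regard $G_k$ as the function $G_k\circ\Pi_k$ on $\mathbb R^N$, and realize $S$ as $\sum_kG_k(B_1)$. For $0<s\le1$ put
$$U_k(s,x)=EG_k(x+\sqrt sX),\qquad a_k(s)=s^{m/2}D_x^mU_k(s,B_{1-s}),$$
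$$A(s)=\sum_ka_k(s),\qquad Z(s)=\frac{B_{1-s/2}-B_{1-s}}{\sqrt{s/2}} .$$
The tensor $a_k(s)$ lies in $\mathcal V_k^{\odot m}$ and is a function of $\Pi_kB_{1-s}$. Since
$$s^{m/2}D_x^mU_k(s,x)=E[G_k(x+\sqrt sX)\mathbf H_m(X)], \tag{14}$$
relations (3) and (4) give
$$|a_k(s)|\le\sqrt{m!}\,c_k,\qquad\text{and hence}\qquad|A(s)|_d\le\sqrt{m!}\,\mathcal N_d(c). \tag{15}$$

For $\theta\in[1/2,1]$ and an integer $L\ge1$, let $s_j=\theta2^{-j}$ and $\mathcal F_j=\sigma(B_t:t\le1-s_j)$. Write $a_{kj}=a_k(s_j)$, $A_j=A(s_j)$ and $Z_j=Z(s_j)$, and define
$$S_{\theta,L}=\sum_{j=0}^{L-1}\langle A_j,\mathbf H_m(Z_j)\rangle,\qquad \Gamma=\Big(\sum_{j=0}^{L-1}|A_j|^2\Big)^{1/2}.$$

**Lemma 4.5** *For $u\ge2$, $\ \|S\|_u\le C_m\sup_{\theta,L}\|S_{\theta,L}\|_u$.*

*Proof* Put
$$S_L=\frac{2^{m/2}}{(m-1)!}\int_{1/2}^1S_{\theta,L}\frac{d\theta}\theta=\frac{2^{m/2}}{(m-1)!}\int_{2^{-L}}^1\langle A(s),\mathbf H_m(Z(s))\rangle\frac{ds}s .$$
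Fix $h\in\mathbb R^N$. Let $f_h=\exp(\langle h,B_1\rangle-|h|^2/2)$ and $\varphi(t)=\sum_kU_k(1,th)$. Then $\varphi(1)=E[Sf_h]$. By the rank assumption, $\varphi^{(i)}(0)=0$ for $0\le i<m$.

Under the measure $f_h\,dP$, the process $B$ is a Brownian motion with drift $h$. Under this measure $A(s)$ and $Z(s)$ are independent. By the semigroup property, $A(s)$ has mean $s^{m/2}\sum_kD_x^mU_k(1,(1-s)h)$. By (3), $\mathbf H_m(Z(s))$ has mean $(s/2)^{m/2}h^{\otimes m}$. Taylor's formula therefore gives
$$E[S_Lf_h]=\int_{2^{-L}}^1\frac{s^{m-1}}{(m-1)!}\,\varphi^{(m)}(1-s)\,ds\longrightarrow\varphi(1)=E[Sf_h]\qquad(L\to\infty).$$
Consequently $|E[Sf]|\le\sup_L\|S_L\|_u\,\|f\|_{u/(u-1)}$ for every linear combination $f$ of the $f_h$. These combinations are dense in $L^2(\sigma(B_1))$, and $S\in L^2$. By duality, $\|S\|_u\le\sup_L\|S_L\|_u$. Minkowski's inequality in $\theta$ completes the proof. □

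The bound (15) alone would give $\Gamma=O(\sqrt L)$. The next lemma removes the dependence on $L$.

**Lemma 4.6** *For all $\theta$, $L$ and $u\ge2$,*
$$\|\Gamma\|_u\le C_m\big\{\mathcal N_{(m)}(\sigma)+\sqrt u\,\mathcal N_{(1,m-1)}(c)\big\}.$$

*Proof* We first consider one index $k$, and put $\Delta_k=\sum_{j<L}|a_{kj}|^2$. Let $\pi$ be a polynomial on $\mathcal V_k$ of degree less than $m$, and let $M_j=E[(G_k-\pi)(\Pi_kB_1)\,|\,\mathcal F_j]$. Subtracting $\pi$ does not change $a_{kj}$. The semigroup property and the analogue of (14) for variance $s_j/2$ give
$$a_{kj}=2^{m/2}E[M_{j+1}\mathbf H_m(Z_j)\,|\,\mathcal F_j].$$
Hence $|a_{kj}|^2\le2^mm!\operatorname{var}(M_{j+1}\,|\,\mathcal F_j)$ by (3). By orthogonality of martingale increments,
$$E\Big[\sum_{i\ge j}|a_{ki}|^2\,\Big|\,\mathcal F_j\Big]\le2^mm!\,E\big[(G_k-\pi)^2(\Pi_kB_1)\,\big|\,\mathcal F_j\big].$$
Taking the infimum over a countable dense set of $\pi$ shows that the left side is at most $K_k=2^mm!\,c_k^2$. Taking $\pi=0$ shows that $E\Delta_k\le2^mm!\,\sigma_k^2$.

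We now use the energy argument of Garsia (1973). For every integer $\nu\ge1$,
$$\Delta_k^\nu\le\nu!\sum_{j_1\le\dots\le j_\nu}|a_{kj_1}|^2\cdots|a_{kj_\nu}|^2 .$$
Conditioning successively, starting with the last index, gives $E\Delta_k^\nu\le\nu!\,K_k^{\nu-1}E\Delta_k$. Thus
$$E\exp\{\Delta_k/(2K_k)\}\le1+E\Delta_k/K_k. \tag{16}$$

Next let $t>0$, and let $\mathcal A$ be any event with $P(\mathcal A)\ge e^{-t}$. Take $Q$ and $v$ from Lemma 4.3(i). We view $v$ as an element of $\mathbb R^N\otimes L^2(Q\otimes ds)$. With norms taken in that space, $|v|^2\le2t$. By Lemma 4.3(ii), the law of the path $\Pi_kB$ under $Q$ has relative entropy at most $\frac12|\Pi_kv|^2$. Since $\Delta_k$ is a function of this path, (13) and (16) yield
$$E_Q\Delta_k\le2E\Delta_k+K_k|\Pi_kv|^2\le C_m\big(\sigma_k+c_k|\Pi_kv|\big)^2. \tag{17}$$

View $(A_j)_{j<L}$ as an element of $(\mathbb R^N)^{\odot m}\otimes L^2(Q;\mathbb R^L)$. Its norm is $(E_Q\Gamma^2)^{1/2}$. Let $y$ be a unit vector in its direction. Since $a_{kj}\in\mathcal V_k^{\odot m}$, we obtain from (17)
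$$\begin{aligned}(E_Q\Gamma^2)^{1/2}&=\sum_k\big\langle(a_{kj})_{j<L},\Pi_k^{\otimes m}y\big\rangle\le\sum_k(E_Q\Delta_k)^{1/2}\,|\Pi_k^{\otimes m}y|\\&\le C_m\sum_k\sigma_k|\Pi_k^{\otimes m}y|+C_m\sum_kc_k\,|\Pi_kv|\,\big|(\Pi_k^{\otimes(m-1)}\otimes I)y\big| .\end{aligned}$$
In the last sum we have dropped one projection, and we regard the corresponding factor $\mathbb R^N$ as part of the auxiliary Hilbert space. Lemma 4.4 then applies to both sums and gives
$$(E_Q\Gamma^2)^{1/2}\le C_m\big\{\mathcal N_{(m)}(\sigma)+\sqrt t\,\mathcal N_{(1,m-1)}(c)\big\}=:\lambda(t).$$
If $P(\Gamma>\lambda(t))\ge e^{-t}$, the choice $\mathcal A=\{\Gamma>\lambda(t)\}$ contradicts this bound. Hence $P(\Gamma>\lambda(t))<e^{-t}$ for all $t>0$. Integrating this tail bound proves the lemma. □

The proof of Theorem 3.2 rests on the following one-dimensional estimate.

**Lemma 4.7** *Let $W$ be a Brownian motion in $\mathbb R^N$, and let $f:[0,\Lambda]\to\mathbb R^N$ be a deterministic step function with $|f|$ nondecreasing. Put $\tau(t)=\int_0^t|f|^2$ and $\rho=2\int_0^\Lambda\tau$, and assume $\tau(\Lambda)=1$. Let $\beta$ be an adapted real process with $\mathcal E=E\int_0^\Lambda\beta^2<\infty$, and let*
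$$M_t=\int_0^t\langle f,dW\rangle,\qquad D_t=\int_0^t\beta,\qquad\zeta_t=M_t+D_t .$$
*If $G$ on $\mathbb R$ has rank at least two and $Ee^{|G(Z)|}\le2$, then, with an absolute constant $C$,*
$$|EG(\zeta_\Lambda)|\le C\big(\sqrt{\rho\mathcal E}+\Lambda\mathcal E\big).$$

*Proof* Let $\Phi(s,x)=EG(x+\sqrt{1-s}\,Z)$. For $0<s<1$, the density of $N(x,1-s)$ with respect to $N(0,1)$ is at most $(1-s)^{-1/2}e^{x^2/(2s)}$. Therefore
$$Ee^{|G(x+Z/\sqrt2)|}\le3e^{x^2}, \tag{18}$$
and Jensen's inequality gives $|\Phi(3/4,x)|\le\ln4+x^2$. For $s\le1/2$, $\Phi(s,\cdot)$ is the convolution of $\Phi(3/4,\cdot)$ with a normal density of variance in $[1/4,3/4]$. Hence $|\partial_x^i\Phi(s,x)|\le C(1+x^2)$ for $0\le i\le3$ and $s\le1/2$.

The rank assumption says that $\Phi(0,0)=\partial_x\Phi(0,0)=0$. Since $\partial_s\Phi=-\frac12\partial_x^2\Phi$, it follows that
$$|\partial_x\Phi(s,x)|\le C(s+|x|+x^2),\qquad0\le s\le1/2. \tag{19}$$

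Define $t_*$ by $\tau(t_*)=1/2$. The function $\tau$ is convex, so $\rho\le\Lambda$. Let $\omega$ be its left derivative at $t_*$. The triangle under the tangent at $t_*$ has area $1/(8\omega)\le\rho/2$. Thus $|f|^2\ge\omega\ge1/(4\rho)$ after $t_*$.

Apply Lemma 4.3(ii), conditionally on the past at $t_*$, to the Brownian motion $\int_{t_*}^\cdot\langle f/|f|,dW\rangle$ with drift $\beta/|f|$. It shows that the expected relative entropy of the conditional law of $\zeta_\Lambda-\zeta_{t_*}$ with respect to $N(0,1/2)$ is at most
$$\tfrac12E\int_{t_*}^\Lambda\beta^2/|f|^2\le2\rho\mathcal E. \tag{20}$$

Put $D_*=\int_0^\Lambda|\beta|$, so that $ED_*^2\le\Lambda\mathcal E$. Define
$$\nu=t_*\wedge\inf\{t:|D_t|\ge1+|M_t|\},\qquad\mathcal B=\{\nu<t_*\},\qquad\Phi_\nu=\Phi(\tau(\nu),\zeta_\nu).$$
Then
$$G(\zeta_\Lambda)=\Phi_\nu+\big(G(\zeta_\Lambda)-\Phi_\nu\big)1_{\mathcal B}+\big(G(\zeta_\Lambda)-\Phi(\tfrac12,\zeta_{t_*})\big)1_{\mathcal B^c}. \tag{21}$$
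We bound the expectations of the three terms in turn.

Up to time $\nu$ we have $|\zeta|\le1+2|M|$, and so $\zeta^2\le|\zeta|+2|M|+4M^2$. By (19),
$$|\partial_x\Phi(\tau(t),\zeta_t)|\le C\big(\tau(t)+|M_t|+M_t^2+D_*\big),\qquad t\le\nu .$$
The left side is also at most $C(1+M_t^2)$, so the stochastic integral in Itô's formula has mean zero. Since $M_t\sim N(0,\tau(t))$, the Cauchy–Schwarz inequality gives
$$|E\Phi_\nu|=\Big|E\int_0^\nu\partial_x\Phi\cdot\beta\,dt\Big|\le C\Big(\mathcal E\int_0^\Lambda\tau\Big)^{1/2}+CED_*^2\le C\big(\sqrt{\rho\mathcal E}+\Lambda\mathcal E\big).$$

On $\mathcal B$ we have $1+|M_\nu|\le D_*$. Also $E[(M_{t_*}-M_\nu)^21_{\mathcal B}]\le P(\mathcal B)$. Hence
$$E\big[(1+\zeta_\nu^2+\zeta_{t_*}^2)1_{\mathcal B}\big]\le CED_*^2\le C\Lambda\mathcal E,$$
and in particular $E[|\Phi_\nu|1_{\mathcal B}]\le C\Lambda\mathcal E$. Applying (13) conditionally, and using (18) and (20), we get
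$$E\big[|G(\zeta_\Lambda)|1_{\mathcal B}\big]\le2\rho\mathcal E+E\big[(\ln3+\zeta_{t_*}^2)1_{\mathcal B}\big]\le C\Lambda\mathcal E .$$

Call the last term of (21) $Y$. Let $Y'$ be obtained from it by replacing $\zeta_\Lambda-\zeta_{t_*}$ with an independent $N(0,1/2)$ variable. Then $EY'=0$. On $\mathcal B^c$ we have $\zeta_{t_*}^2\le2+8M_{t_*}^2$. So (18) and Jensen's inequality give
$$Ee^{|Y'|/32}\le E\big(3e^{2+8M_{t_*}^2}\big)^{1/16}\le C,$$
because $M_{t_*}\sim N(0,1/2)$. Thus $\ln Ee^{\pm\lambda Y'}\le C\lambda^2$ for $0<\lambda\le1/64$. By (20) and the chain rule for entropy, (13) yields $|EY|\le C\lambda+2\rho\mathcal E/\lambda$. Optimizing over $\lambda$ gives $|EY|\le C(\sqrt{\rho\mathcal E}+\rho\mathcal E)$. As $\rho\le\Lambda$, the lemma follows. □

The last lemma evaluates (5) under polynomial decay of the correlations.

**Lemma 4.8** *In the scalar case, let $m\ge2$ and $|R_{kl}|\le C_0(1+|k-l|)^{-\alpha}$. Let $w$ be the indicator of a set of $n_0$ indices. If $0<\alpha'\le\alpha$ and $(m-1)\alpha'<1$, then*
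$$\mathcal N_{(m)}(w)^2\le Cn_0\sum_{k=1}^{n_0}k^{-m\alpha},\qquad\mathcal N_d(w)\le Cn_0^{1-m\alpha'/2}\quad\text{for }\ell(d)\ge2,$$
*where $C$ depends only on $m,\alpha,\alpha'$ and $C_0$.*

*Proof* The first bound follows from $\mathcal N_{(m)}(w)^2\le\sum_{k,l}w_kw_l|R_{kl}|^m$.

For the second, let $1\le a\le m-1$, and consider the operator $\mathcal Ly=(\langle e_k^{\otimes a},y\rangle)_k$. The matrix $\mathcal L\mathcal L^*$ has entries $R_{kl}^a$, of modulus at most $C(1+|k-l|)^{-a\alpha'}$. For $0<\lambda<1$, convolution with $(1+|k|)^{-\lambda}$ is bounded from $\ell^{2/(2-\lambda)}$ to $\ell^{2/\lambda}$ (Hardy, Littlewood and Pólya, 1952, Theorem 381). Hence $\mathcal L$ is bounded into $\ell^{2/(a\alpha')}$. Use this for $a=d_1,\dots,d_\ell$ and apply Hölder's inequality, noting that $\sum_id_i\alpha'/2=m\alpha'/2<1$. □

We can now prove the results of Sect. 3.

*Proof of Theorem 3.1* By Lemma 4.2,
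$$\|S_{\theta,L}\|_u\le C\Big\|\sum_{j<L}\langle A_j,\mathbf H_m(Z_j')\rangle\Big\|_u .$$
Given $B$, the sum on the right lies in the $m$-th chaos of $(\mathbb R^N)^L$. Its tensor is the block diagonal tensor $\mathbf A=\bigoplus_jA_j$, and $|\mathbf A|_{(m)}=\Gamma$.

Let $\ell(d)\ge2$, and let $y_{ij}$ be the $j$-th diagonal block of a symmetric unit tensor $y_i$. Then $\sum_j|y_{ij}|^2\le1$ for each $i$. By (15) and the Cauchy–Schwarz inequality,
$$\langle\mathbf A,y_1\otimes\dots\otimes y_\ell\rangle\le\sum_j|A_j|_d\prod_i|y_{ij}|\le\sqrt{m!}\,\mathcal N_d(c).$$
Lemma 4.1, applied conditionally on $B$, now gives
$$\|S_{\theta,L}\|_u\le C_m\Big\{\sqrt u\,\|\Gamma\|_u+\sum_{\ell(d)\ge2}u^{\ell(d)/2}\mathcal N_d(c)\Big\}.$$
Insert the bound of Lemma 4.6. The resulting term $u\,\mathcal N_{(1,m-1)}(c)$ already occurs in the sum. Lemma 4.5 then proves (7).

For (8), note that $\sigma_k\le c_k$ by the rank assumption. Fix $d$ and tensors $y_i$ attaining the supremum in (5). Let $z_k\in\mathcal V_k^{\odot m}$ be the symmetrization of $\bigotimes_i\Pi_k^{\otimes d_i}y_i$. Bombieri's inequality for symmetric tensors (Beauzamy et al., 1990) gives
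$$|z_k|^2\ge\frac{d_1!\cdots d_\ell!}{m!}\prod_i|\Pi_k^{\otimes d_i}y_i|^2 .$$
Put $a_k=c_kz_k/(\sqrt{m!}\,|z_k|)$, or $a_k=0$ if $z_k=0$. Then $F_k=\langle a_k,\mathbf H_m(\cdot)\rangle$ is admissible in (8), and
$$\Big|\sum_ka_k\Big|_d\ge\sum_k\langle a_k,z_k\rangle\ge\frac{\mathcal N_d(c)}{m!}.$$
By the lower bound in Lemma 4.1, $u^{\ell(d)/2}\mathcal N_d(c)$ is at most $C_m$ times the supremum in (8). Summing over $d$ proves (8). □

*Proof of Corollary 3.1* In the scalar case each $F_k$ is a multiple of $H_m$. So (2) follows from (8) by convexity.

Suppose all $R_{kl}\ge0$. Put $F=\sum_kc_kH_m(\xi_k)$, which we may assume to be nonzero. By the diagram formula, every expectation $E\prod_iH_m(\xi_{k_i})$ is nonnegative. For even integers $u$, the maximum in (2) is therefore attained at positive signs. Lemma 4.1 gives
$$\|F\|_{\lambda u}\le C_m\lambda^{m/2}\|F\|_u,\qquad\lambda\ge1,\ u\ge2. \tag{22}$$
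Hence $\|S\|_u\le C_m\|F\|_u$ for all $u\ge2$.

By (22) and the Paley–Zygmund inequality for $|F|^u$, there is $\lambda=\lambda(m)\ge1$ such that $P(|F|>\|F\|_u/2)\ge e^{-\lambda u}$ for all $u\ge2$. This proves (9) when $2t\le\|F\|_2$. Otherwise choose $u$ with $\|F\|_u=2t$. Then $e\|S\|_{\lambda u}\le C_mt$, and so
$$P(|S|>C_mt)\le e^{-\lambda u}\le P(|F|>t).\qquad\square$$

*Proof of Theorem 3.2* We may assume that the $e_k$ span $\mathbb R^N$. The operator $\tilde T=\sum_kc_k\,e_k\otimes e_k$ has the same nonzero eigenvalues as $T$. Choose coordinates in which $\tilde T=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, and put $\Lambda=\max_i\lambda_i=\|T\|_{\rm op}$.

We generate the $i$-th coordinate of $X$ during the last $\lambda_i$ units of time:
$$X_i=\lambda_i^{-1/2}\big(B_i(\Lambda)-B_i(\Lambda-\lambda_i)\big).$$
Then $\xi_k=\int_0^\Lambda\langle f_k,dB\rangle$, where $f_k(t)$ has coordinates $e_{ki}\lambda_i^{-1/2}1\{t>\Lambda-\lambda_i\}$. Each $f_k$ satisfies the conditions of Lemma 4.7, with $\rho_k=\sum_i\lambda_ie_{ki}^2$. Hence
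$$\sum_kc_k\rho_k=\sum_i\lambda_i^2=\|T\|_{\rm HS}^2 .$$
Moreover, for every $t$, the matrix $\sum_kc_kf_k(t)\otimes f_k(t)$ is a coordinate projection.

Let $P(\mathcal A)\ge e^{-u}$, and take $Q$ and $v$ from Lemma 4.3(i). Put $\beta_k=\langle f_k,v\rangle$ and $\mathcal E_k=E_Q\int_0^\Lambda\beta_k^2$. The projection property gives $\sum_kc_k\mathcal E_k\le2u$. Applying Lemma 4.7 under $Q$ to each $G_k/c_k$, we get
$$|E_QS|\le C\sum_kc_k\big(\sqrt{\rho_k\mathcal E_k}+\Lambda\mathcal E_k\big)\le C\big(\sqrt u\,\|T\|_{\rm HS}+u\|T\|_{\rm op}\big).$$
As in Lemma 4.6, the events on which $S$ and $-S$ exceed this bound must each have probability less than $e^{-u}$. This is (10). Since $\sum_kc_k(\xi_k^2-1)=\langle\tilde T,\mathbf H_2(X)\rangle$, integration of (10) and Lemma 4.1 give (11).

For the converse, $n=1$ gives $\|G(\xi_1)\|_u=O(u)$, which is the exponential moment condition. Independent variables and $u=2$ give $n|EG(\xi_1)|\le K\sqrt{2n}$ for all $n$, so $EG(\xi_1)=0$. Finally, take all off-diagonal correlations equal to $\varrho\in(0,1)$, take $u=2$, and let $n\to\infty$. This gives $\varrho\,(E[\xi_1G(\xi_1)])^2\le2K^2\varrho^2$. Letting $\varrho\to0$ shows that the rank is at least two. □

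*Proof of Theorem 3.3* Write $\bar b_{ij}=E\hat b_{ij}$ and $\zeta_{ij}=\hat b_{ij}-\bar b_{ij}$. For $i<q$, the variable $\zeta_{ij}$ is a weighted sum of at most $n_i=Cn/p_i$ errors, with weights bounded by $Cp_i^{1/2}/n$. Put $u=10\ln n$. Theorem 3.1 and Lemma 4.8 give
$$\|\zeta_{ij}\|_u\le C\,\frac{p_i^{1/2}}n\Big\{\Big(u\,n_i\sum_{k\le n_i}k^{-m\alpha}\Big)^{1/2}+u^{m/2}n_i^{1-m\alpha'/2}\Big\}.$$
If $m\alpha\le1$, take $\alpha'=\alpha$. The first term in braces is then at most a constant times the second. If $m\alpha>1$, take $1/m<\alpha'<\min\{\alpha,1/(m-1)\}$. The second term is then $o(n_i^{1/2})$, because $n_i\ge C^{-1}n^\eta$. In both cases, for $K$ and $n$ large,
$$\|\zeta_{ij}\|_u\le\delta_i/(2e),\qquad P(|\zeta_{ij}|>\delta_i/2)\le n^{-10}. \tag{23}$$

The means of the empirical coefficients are the coefficients of the step function $g_n=\sum_kg(k/n)1_{I_k}$, and $\int(g_n-g)^2=O(n^{-1})$. By Bessel's inequality,
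$$\sum_jE(\hat b_j-b_j)^2=V_n+O(n^{-1}),\qquad\sum_{i,j}(\bar b_{ij}-b_{ij})^2=O(n^{-1}). \tag{24}$$

Let $\tilde b_{ij}$ be the coefficients of $\hat g$. Choose $C_1$ with $\operatorname{supp}\psi\subset[1-C_1,C_1-1]$. Call $(i,j)$ *singular* if $j/p_i$ is within $C_1/p_i$ of $0$, $1$ or a break point, and *regular* otherwise. Each level has $O(1)$ singular indices.

For $i<q$ we have $|\tilde b_{ij}-\hat b_{ij}|\le\delta_i$, and for $i\ge q$ we have $b_{ij}^2=O(p_i^{-1})$. By (23) and (24), the singular indices contribute to the MISE at most
$$C\Big(\sum_{i<q}\delta_i^2+\frac1n+\frac1{p_q}\Big)\le C\Big(\frac{(\ln n)^{m+1}}p\Big(\frac pn\Big)^\gamma+n^{\eta-1}\Big)=o\big((p/n)^\gamma\big). \tag{25}$$

For regular indices, we argue as in Hall and Patil (1995). Taylor's formula gives, uniformly,
$$b_{ij}=p_i^{-r-1/2}\big\{\kappa g^{(r)}(j/p_i)+o(1)\big\}.$$
For regular indices with $i<q$ we also have $|\bar b_{ij}-b_{ij}|\le Cn^{-1}$. Since $p_i^{2r+1}\delta_i^2\ge p^{2r+1}\delta_0^2\to\infty$, it follows that $|\bar b_{ij}|\le\delta_i/2$ for large $n$. Hence
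$$|\tilde b_{ij}|\le2|\zeta_{ij}|\,1\{|\zeta_{ij}|>\delta_i/2\}.$$
By (23) and the Cauchy–Schwarz inequality, $\sum_{\rm regular}E\tilde b_{ij}^2=O(n^{-4})$. Thus
$$\sum_{\rm regular}E(\tilde b_{ij}-b_{ij})^2=\sum_{i\ge0}p_i^{-2r}\Big\{\kappa^2\int(g^{(r)})^2+o(1)\Big\}+O(n^{-2}), \tag{26}$$
with $o(1)$ uniform in $i$. Parseval's identity and (24)–(26) prove (12).

Finally, let $m\alpha>1$ and let the errors be stationary. Then $|E\varepsilon_0\varepsilon_h|\le C(1+|h|)^{-m\alpha}$, which is summable. With $w_k=\int_{I_k}\phi_j$ for $1\le k\le n$ and $w_k=0$ otherwise,
$$n\operatorname{var}(\hat b_j)=\sum_hE\varepsilon_0\varepsilon_h\cdot n\sum_kw_kw_{k+h}.$$
The factor $n\sum_kw_kw_{k+h}$ has modulus at most one. For each fixed $h$ it tends to one uniformly in $j$, because $p/n\to0$ and translation is continuous in $L^2$. Dominated convergence gives the limit of $nV_n/p$. □
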